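\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\title[Spatially invariant behaviours and small divisors]
{The rank test for behaviours of spatially invariant systems: a short proof
for Diophantine data, and counterexamples in general}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{behaviours, controllability, approximate controllability,
spatially periodic distributions, Smith form, small divisors}

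\begin{abstract}
A theorem of Sasane asserts that, for the spatially periodic distributional
solutions of a constant coefficient system on $\mR^d\times\mR$, approximate
controllability, controllability, constant rank of each Fourier mode, and
torsion freeness of each Fourier mode are equivalent. We show that this is false
for every $d\geq 2$. We give a short proof of the equivalence under a
Diophantine hypothesis, which always holds if $d=1$ and, for each system, holds
for almost every lattice of periods. Without this hypothesis, the rank test
characterizes approximate controllability in the topology of distributions, and
controllability is equivalent to the rank test together with a lower bound on
normalized minors. This determines exactly when the asserted equivalence is true.
\end{abstract}

\maketitle

\section{Introduction}

Let $M\in\mC[\xi_1,\dots,\xi_d,\tau]^{m\times n}$, and consider the system
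\begin{equation}\label{system}
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},
\frac{\partial}{\partial t}\right)w=0
\end{equation}
on $\mR^d\times\mR$. Fix a basis $\mA=\{\mathbf a_1,\dots,\mathbf a_d\}$ of
$\mR^d$, and let $\calD'_\mA(\mR^{d+1})$ be the space of distributions having
each $\mathbf a_k$ as a period in $x$.

\begin{definition}[Behaviour]
The \emph{behaviour} $\fB=\fB(M)$ is the space of all solutions
$w\in(\calD'_\mA(\mR^{d+1}))^n$ of \eqref{system}.
\end{definition}

For ordinary differential equations, a behaviour is controllable exactly when
its polynomial matrix has the same rank at all points of $\mC$
\cite[Theorem~5.2.5]{PolWil}, and approximate controllability is the same
property \cite{SasCam}. For partial differential equations without periodicity,
see \cite{PilSha,SasCam}. In the periodic setting, Sasane stated that the rank
test, applied to each Fourier mode, characterizes controllability
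\cite[Theorem~1.6]{Sas14} and approximate controllability
\cite[Theorem~1.3]{Sas20}. (Statements and numbers refer to the arXiv versions
of these two papers.)

The purpose of this article is to give a simple proof of the latter theorem, as
far as it is true. \emph{It cannot be proved at full strength, because it is
false for $d\geq2$.} The proofs in \cite{Sas14,Sas20} join two trajectories by
multiplying them by cut-off functions. The result need not solve
\eqref{system}, as $M=\tau$ shows, and the rank hypothesis is never used. This
step can be repaired in each Fourier mode, but the repaired modes may grow too
fast to be the Fourier coefficients of a distribution.

The obstruction is one of small divisors, familiar from the work of Greenfield
and Wallach \cite{GreWal}. The closest precedent for our counterexamples is
\cite[Example~1.1]{SasWag}, where Sasane and Wagner use a Liouville number to
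show that division can fail in $\calD'_\mA(\mR^{d+1})$.

\subsection{Controllability and approximate controllability}

\begin{definition}[Three notions of controllability]
Let $T>0$. The behaviour $\fB$ is called \emph{controllable},
\emph{approximately controllable}, or \emph{weakly approximately controllable in
time $T$} if, for all $w_1,w_2\in\fB$, one can choose $w\in\fB$ with $w=w_1$ for
$t<0$ so that the restriction of $w-w_2$ to $t>T$ is, respectively,
\begin{itemize}
\item zero;
\item a function whose supremum norm is less than any prescribed $\epsilon>0$;
\item in any prescribed neighbourhood of $0$ in $(\calD'(\mR^d\times(T,\infty)))^n$.
\end{itemize}
\end{definition}

The first two notions are those of \cite{Sas20}. The third is a fixed-time
version of the one in \cite[Remark~3.2]{Sas14}. By linearity we always take
$w_1=0$, and we write $z$ for $w_2$.

\begin{notation}[$A$, $\Lambda$, $M_v$, $\rho$]
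Let $A$ be the matrix with rows $\mathbf a_k^\top$, and let
$\Lambda=A^{-1}\mZ^d$. For $v\in\Lambda$ put $M_v(\tau)=M(2\pi iv,\tau)$, and
let $\langle M_v\rangle$ be the $\mC[\tau]$-module generated by its rows. We
write $\partial=d/dt$, and $\rho(y)=2+|y|$ for a vector or complex number $y$.
\end{notation}

\begin{definition}[Diophantine pair]
Let $\mK\subset\mC$ be the field generated by the coefficients of $M$. The pair
$(M,\mA)$ is \emph{Diophantine} if for each $q\in\mK[\xi_1,\dots,\xi_d]$ there is
an $N$ such that, for all $v\in\Lambda$,
$$
q(2\pi iv)=0\quad\text{or}\quad|q(2\pi iv)|\geq\rho(v)^{-N}.
$$
\end{definition}

Our main result follows. The assertion of \cite{Sas20} is that (1)--(4) are
always equivalent.

\begin{theorem}\label{main}
Let $T>0$, and consider the following statements.
\begin{enumerate}
\item[(0)] $\fB$ is weakly approximately controllable in time $T$.
\item[(1)] $\fB$ is approximately controllable in time $T$.
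\item[(2)] $\fB$ is controllable in time $T$.
\item[(3)] For each $v\in\Lambda$, the rank $r_v$ of $M_v(\lambda)$ is
independent of $\lambda\in\mC$.
\item[(4)] For each $v\in\Lambda$, the module
$\mC[\tau]^{1\times n}/\langle M_v\rangle$ is torsion free.
\end{enumerate}
For all $M$ and $\mA$,
$$
(2)\Rightarrow(1)\Rightarrow(0)\Leftrightarrow(3)\Leftrightarrow(4).
$$
If $(M,\mA)$ is Diophantine, all five statements are equivalent. The pair is
Diophantine in each of these cases:
\begin{enumerate}
\item[(a)] $d=1$;
\item[(b)] the coefficients of $M$ and the entries of $A/(2\pi)$ are algebraic;
\item[(c)] $M$ is arbitrary and $A$ lies outside a Lebesgue null set depending on $M$.
\end{enumerate}
\end{theorem}

In general, neither of the two one-way implications can be reversed.

\begin{theorem}\label{counter}
Let $d\geq2$ and let $\mA$ be arbitrary. There is a polynomial $b(\xi)$ of degree
one such that
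$$
M'=\begin{bmatrix}\tau&-b\end{bmatrix}\quad\text{and}\quad
M''=\begin{bmatrix}\tau-\xi_1^2-\dots-\xi_d^2&-b\end{bmatrix}
$$
satisfy {\rm(3)} and {\rm(4)}, while for every $T>0$:
\begin{enumerate}
\item[(i)] $\fB(M')$ is not approximately controllable in time $T$;
\item[(ii)] $\fB(M'')$ is approximately controllable, but not controllable, in time $T$.
\end{enumerate}
\end{theorem}

Our last result identifies what the rank test lacks.

\begin{notation}[$\beta_v$, $\omega$]
Assume (3). Choose $r_v$ rows of $M_v$ that are independent over $\mC(\tau)$.
Divide their $r_v\times r_v$ minors by their greatest common divisor, and
multiply them by a common constant so that the largest modulus of a coefficient
is $1$. This gives a polynomial vector $\beta_v=(\beta_{v,J})_J$, indexed by the
$r_v$-element sets $J$ of columns. (If $r_v=0$, then $\beta_v=1$.) Up to a
constant of modulus one, $\beta_v$ depends only on the row space of $M_v$ over
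$\mC(\tau)$. Put
$$
\omega(v,\lambda)=\rho(v)\,\rho(\lambda)\,e^{|\re\lambda|}.
$$
\end{notation}

\begin{theorem}\label{sharp}
Let $M$, $\mA$ and $T>0$ be arbitrary. Then $\fB$ is controllable in time $T$ if
and only if {\rm(3)} holds and there is a positive integer $N$ with
\begin{equation}\label{corona}
\max_J|\beta_{v,J}(\lambda)|\geq\omega(v,\lambda)^{-N}
\qquad(v\in\Lambda,\ \lambda\in\mC).
\end{equation}
Consequently, {\rm(1)--(4)} are equivalent except when {\rm(3)} holds and
\eqref{corona} fails for every $N$.
\end{theorem}

Condition \eqref{corona} has the form of the corona condition of H\"ormander
\cite{Hor67}, but our proof does not use his theorem. We do not give a criterion
for (1) in the exceptional case; by Theorem~\ref{counter}, it may then hold or
fail.

\subsection{The space $\calD'_\mA(\mR^{d+1})$}

An element $w$ of this space is a distribution on the product of a torus and
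$\mR$. So it has a Fourier series
$$
w=\sum_{v\in\Lambda}e_v\otimes w_v,\qquad e_v(x)=e^{2\pi iv\cdot x},\quad
w_v\in\calD'(\mR),
$$
which converges in $\calD'(\mR^{d+1})$.

\begin{definition}[Moderate family]
A family $(w_v)_{v\in\Lambda}$ of distributions on $\mR$ is \emph{moderate} if
for each compact interval $K$ there is an $N$ such that
$$
|\langle w_v,\varphi\rangle|\leq\rho(v)^N\|\varphi\|_{C^N}
$$
for all $v$ and all test functions $\varphi$ supported in $K$.
\end{definition}

The families of Fourier coefficients are exactly the moderate ones. Indeed, a
distribution has finite order on compact sets; conversely, the Fourier
coefficients of a test function decrease rapidly in every $C^N$ norm. Thus $\fB$
is the space of moderate families with $M_v(\partial)w_v=0$ for all $v$.

Moderate families remain moderate when multiplied by a fixed smooth function of
$t$. They also remain moderate under operators $P_v(\partial)$ of bounded order
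whose coefficients grow at most polynomially in $v$.

Throughout, $\chi$ is a smooth function equal to $0$ for $t\leq T/4$ and to $1$
for $t\geq T/2$.

\section{Proof of Theorem~\ref{main}}

The idea is to cut off a trajectory and then project it back onto the solutions
with a differential operator. Such an operator is local in time, so it disturbs
neither the past nor the future. This is a form of the usual device of cutting
off a potential \cite{PolWil,PilSha}. Finitely many rational formulas in $v$
give all the projections, and the Diophantine hypothesis controls their
denominators.

We use the Smith form \cite[Theorem~B.1.4]{PolWil}, which is valid over any
field. A polynomial matrix in $\tau$ can be written as $U\Sigma V$, where $U$
and $V$ have polynomial inverses, and the only nonzero entries of $\Sigma$ are
monic polynomials $\sigma_1,\dots,\sigma_r$ in the first $r$ diagonal places.
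Their divisibility relations will not be needed.

\begin{proof}[Proof of Theorem~\ref{main}]
The implications (2)$\Rightarrow$(1)$\Rightarrow$(0) are immediate. For each
$v$, write $M_v=U\Sigma V$.

\medskip
\noindent{\bf (3) $\Leftrightarrow$ (4)}: The rank of $M_v(\lambda)$ is the
number of $j$ with $\sigma_j(\lambda)\neq0$. The module in (4) is isomorphic to
$\mC[\tau]^{n-r}\oplus\bigoplus_j\mC[\tau]/(\sigma_j)$. So both statements say
that every $\sigma_j$ is $1$.

\medskip
\noindent{\bf (0) $\Rightarrow$ (3)}: Suppose that $\sigma_j(\lambda)=0$ for
some $v$, $j$ and $\lambda$. Let $Lw$ be the $j$th component of
$V(\partial)w_v$. For $w\in\fB$ we have $\sigma_j(\partial)Lw=0$, so $Lw$ is an
exponential polynomial. Hence $Lw=0$ if $w$ vanishes for $t<0$. But if
$\mathbf e_j$ is the $j$th unit vector, then
$$
z=e_v\otimes e^{\lambda t}V(\lambda)^{-1}\mathbf e_j\in\fB
\quad\text{and}\quad Lz=e^{\lambda t}.
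$$
Since $L$ acts continuously on distributions on $\mR^d\times(T,\infty)$ that are
periodic in $x$, (0) fails.

\medskip
\noindent{\bf (3) $\Rightarrow$ (0)}: Now every $\sigma_j$ is $1$, so
$\Sigma\Sigma^\top\Sigma=\Sigma$. The polynomial matrix
$$
P_v=V^{-1}(I-\Sigma^\top\Sigma)V=I-V^{-1}\Sigma^\top U^{-1}M_v
$$
satisfies $M_vP_v=0$, and $P_v(\partial)$ fixes every solution of
$M_v(\partial)y=0$. Given $z\in\fB$, put
\begin{equation}\label{patch}
w_v=P_v(\partial)(\chi z_v).
\end{equation}
Then $M_v(\partial)w_v=0$, $w_v=0$ for $t<0$, and $w_v=z_v$ for $t>T$. The finite
sums $\sum_{|v|\leq R}e_v\otimes w_v$ belong to $\fB$ and vanish for $t<0$. For
$t>T$ they are the partial sums of the Fourier series of $z$. This proves (0).

\medskip
\noindent{\bf (3) $\Rightarrow$ (2) for a Diophantine pair}: It suffices to make
the family \eqref{patch} moderate. Call a set $X\subset\mC^d$ \emph{good} if
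there is a finite list of matrices $H(\xi,\tau)/q(\xi)$, with $H$ and $q$
polynomial over $\mK$, having the following property. For each $\zeta\in X$, the
matrix $M(\zeta,\tau)$ has a Smith form in which $V$ and $V^{-1}$ are values at
$\xi=\zeta$ of members of the list, with $q(\zeta)\neq0$.

We claim that $\mC^d$ is good. If not, Hilbert's basis theorem gives a minimal
algebraic set $X$, defined over $\mK$, that is not good. It is nonempty and
irreducible over $\mK$, since finite unions of good sets are good. Take a Smith
form of $M$ over the function field $\mK(X)$. Let $q\in\mK[\xi]$, not identically
zero on $X$, be a common denominator of the coefficients of $U^{\pm1}$, $\Sigma$
and $V^{\pm1}$. Evaluation at any $\zeta\in X$ with $q(\zeta)\neq0$ gives a Smith
form of $M(\zeta,\tau)$. The remaining set $X\cap\{q=0\}$ is good by minimality.
So $X$ is good, a contradiction.

With these Smith forms, the $P_v$ have bounded degree. By the Diophantine
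hypothesis, their coefficients grow at most polynomially in $v$. So
\eqref{patch} is moderate, and $w=\sum_ve_v\otimes w_v$ is the required
trajectory.

\medskip
\noindent{\bf The cases (a), (b), (c)}: Let $q\in\mK[\xi]$ have degree $D\geq1$.
Put $p(y)=q(2\pi iy)$ and $B=A^{-1}$. We must bound the nonzero values of
$p(Bk)$, $k\in\mZ^d$, from below, and we may ignore finitely many $k$.

In case (a), $|p(Bk)|\to\infty$ as $|k|\to\infty$.

In case (b), after multiplication by a fixed integer, $p(Bk)$ is a polynomial in
$k$ whose coefficients are integers of a number field. A nonzero value has norm
of modulus at least $1$, and its conjugates are $O(|k|^D)$. This gives the bound.

For (c), choose $y\in\mR^d$ at which the top degree part of $p$ has a value
$c\neq0$. Let $k_j\neq0$. As $B$ moves along a line $B_0+s\,y\mathbf e_j^\top$,
$p(Bk)$ is a polynomial in $s$ with leading term $ck_j^Ds^D$. Hence
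$|p(Bk)|\geq|c|\,|k|^{-D(d+1)}$ unless $s$ is within $|k|^{-d-1}$ of one of its
$D$ roots. By Fubini's theorem, the exceptional $B$ in a fixed ball have measure
$O(|k|^{-d-1})$, which is summable over $k\neq0$. By the Borel--Cantelli lemma,
almost every $B$ is exceptional for only finitely many $k$. Finally, $\mK[\xi]$
is countable, and matrix inversion preserves null sets.
\end{proof}

\section{Proof of Theorem~\ref{counter}}

We make the input act on every mode, but extremely weakly on some of them.

\begin{proof}[Proof of Theorem~\ref{counter}]
Let $q_1=3$, $q_{j+1}=3^{q_j^3}$ and $\alpha=\sum_j1/q_j$. The integers
$p_j=q_j\sum_{l\leq j}1/q_l$ satisfy $0<p_j<q_j$ and
$$
0<\alpha q_j-p_j\leq2q_j3^{-q_j^3}.
$$
In particular, $\alpha$ is irrational. Define $b$ by
$$
b_v:=b(2\pi iv)=k_1-\alpha(2k_2+1),\qquad\text{where }k=Av.
$$
Then $b_v\neq0$ for all $v\in\Lambda$. So $M'_v(\lambda)$ and $M''_v(\lambda)$
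always have rank $1$, and (3) and (4) hold. The points
$v_j=A^{-1}(p_j,(q_j-1)/2,0,\dots,0)^\top$ lie in $\Lambda$, tend to infinity,
and are $O(q_j)$. Hence
\begin{equation}\label{small}
|b_{v_j}|\,e^{C|v_j|^2}\longrightarrow0\qquad\text{for every }C>0.
\end{equation}
Fix a real test function $\varphi$ that is $1$ on $[-1,T+1]$ and nonincreasing on
$[T+1,\infty)$. We write trajectories as pairs $(y,u)$.

\medskip
\noindent{\bf (i)}: The equations are $\partial y_v=b_vu_v$. Take
$z=(\sum_ve_v\otimes1,\,0)\in\fB(M')$. Suppose that $(y,u)\in\fB(M')$ vanishes
for $t<0$ and is uniformly within $1/2$ of $z$ for $t>T$. Then $|y_v-1|\leq1/2$
almost everywhere on $(T,\infty)$, and so
$$
|b_v|\,|\langle u_v,\varphi\rangle|=|\langle y_v,\varphi'\rangle|
=\Big|\int_{T+1}^\infty y_v\varphi'\,dt\Big|\geq\frac12 .
$$
By \eqref{small}, $(u_v)$ is not moderate, a contradiction.

\medskip
\noindent{\bf (ii)}: The equations are $(\partial+\mu_v)y_v=b_vu_v$, where
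$\mu_v=4\pi^2|v|^2$. By \eqref{small},
$$
z=\Big(\sum_j|b_{v_j}|^{1/2}e_{v_j}\otimes e^{-\mu_{v_j}t},\ 0\Big)
$$
is a smooth element of $\fB(M'')$. Suppose that $(y,u)\in\fB(M'')$ vanishes for
$t<0$ and equals $z$ for $t>T$. Testing
$\partial(e^{\mu_vt}y_v)=b_ve^{\mu_vt}u_v$ against $\varphi$ gives, for $v=v_j$,
$$
|b_v|^{1/2}=|b_v|\,|\langle u_v,e^{\mu_vt}\varphi\rangle|\leq|b_v|\,e^{C|v|^2},
$$
with $C$ independent of $j$, because $(u_v)$ is moderate. This contradicts
\eqref{small}, so $\fB(M'')$ is not controllable.

Now let $z=(y,u)\in\fB(M'')$ be arbitrary, and put
$$
s_v=(\mathbf 1_{t>0}\,e^{-\mu_vt})*(\chi'y_v),\qquad
\widetilde w_v=(\chi y_v-s_v,\ \chi u_v).
$$
Since $(\partial+\mu_v)s_v=\chi'y_v$, the pair $\widetilde w_v$ solves the
equation, and it vanishes for $t<0$. The family $(s_v)$ is moderate, because
$\mu_v\geq0$ and
$$
\langle s_v,\psi\rangle=\Big\langle y_v,\
\chi'\int_0^\infty e^{-\mu_vt}\psi(\cdot+t)\,dt\Big\rangle .
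$$
For $t>T$ we have $\widetilde w_v-z_v=(-s_v,0)$ and, for some fixed $N$,
$$
|s_v(t)|=|\langle y_v,\chi'e^{-\mu_v(t-\cdot)}\rangle|\leq\rho(v)^Ne^{-\mu_vT/2}.
$$
This bound is summable over $\Lambda$. Define $w_v$ by \eqref{patch} for
$|v|\leq R$, and put $w_v=\widetilde w_v$ for $|v|>R$. Then $w\in\fB(M'')$
vanishes for $t<0$. For $t>T$, the difference $w-z$ is a function that tends
uniformly to $0$ as $R\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{sharp}}

For sufficiency, we replace the projection $P_v$ by one built from a B\'ezout
identity for the minors. The underlying adjugate construction is known from the
theory of generalized inverses \cite{BapRaoPra}. For necessity, we steer to
exponential trajectories and take Laplace transforms. Both directions use a
version of the classical division estimate of Ehrenpreis and Malgrange.

\begin{lemma}\label{division}
Let $f$ be a polynomial of degree at most $D$ having a coefficient of modulus
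$1$. For every entire function $g$ and every $\lambda\in\mC$,
$$
|g(\lambda)|\leq C\rho(\lambda)^D\max_{|\tau-\lambda|\leq1}|f(\tau)g(\tau)|,
$$
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Write $f=a\prod_l(\tau-\lambda_l)/\rho(\lambda_l)$. The sum of the moduli of the
coefficients is a submultiplicative norm, so $|a|\geq1$. Some circle with centre
$\lambda$ and radius in $(0,1)$ stays at distance at least $1/(2D+2)$ from all
the $\lambda_l$. On this circle,
$\rho(\lambda_l)/|\tau-\lambda_l|\leq1+(2D+2)\rho(\tau)$, and so
$1/|f|\leq C\rho(\lambda)^D$. Apply the maximum principle to $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
By Theorem~\ref{main}, we may assume (3). The degrees of the $\beta_{v,J}$ have a
common bound $D$. For fixed $v$, write $M_v=U\Sigma V$, and let $R$ consist of
the first $r=r_v$ rows of $V$. Then $R$ and $M_v$ are left polynomial multiples
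of each other. The maximal minors of $R$ have no common zero, since $V(\lambda)$
is invertible. After rescaling a row of $V$ and the corresponding column of $U$,
we may therefore assume that these minors are the $\beta_{v,J}$. Note that
$\omega\geq4$, so constants can be absorbed into powers of $\omega$.

\medskip
\noindent{\bf Sufficiency}: Assume \eqref{corona}. We first find entire functions
$c_{v,J}$ such that
\begin{equation}\label{bezout}
\sum_Jc_{v,J}\beta_{v,J}=1,\qquad|c_{v,J}(\tau)|\leq\omega(v,\tau)^{N'},
\end{equation}
with an integer $N'$ independent of $v$.

Let $f$ be a component of $\beta_v$ having a coefficient of modulus $1$, and let
$\lambda_l$ run through its roots, with multiplicity. For each $l$, choose $J_l$
attaining the maximum in \eqref{corona} at $\lambda_l$. Put
$\gamma_l(\tau)=((2+\kappa\tau)e^{\pm\tau})^N$, where $|\kappa|=1$,
$\kappa\lambda_l=|\lambda_l|$ and $\pm\re\lambda_l\geq0$. Then
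$|\gamma_l(\lambda_l)\beta_{v,J_l}(\lambda_l)|\geq\rho(v)^{-N}$. So
$$
g_l=\frac{\gamma_l}{\gamma_l(\lambda_l)\beta_{v,J_l}(\lambda_l)}
$$
satisfies $|g_l(\tau)|\leq\omega(v,\tau)^N$, and $1-g_l\beta_{v,J_l}$ vanishes at
$\lambda_l$. Hence
$$
\prod_l(1-g_l\beta_{v,J_l})=fh
$$
with $h$ entire. By Lemma~\ref{division}, $|h|$ is bounded by a fixed power of
$\omega$. Expanding the product gives \eqref{bezout}.

By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, the bound in
\eqref{bezout} makes $c_{v,J}$ the Laplace transform of a distribution supported
in $[-N',N']$. Write $c_{v,J}(\partial)$ for convolution with this distribution.
By Fourier inversion, its transpose takes a test function $\varphi$ supported in
$K$ to one supported in $K+[-N',N']$ with $C^k$ norm at most
$C_{K,k}\,\rho(v)^{N'}\|\varphi\|_{C^{k+N'+2}}$. So these operators preserve
moderate families.

Let $E_J$ consist of the columns of the $n\times n$ identity matrix indexed by
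$J$, and put
$$
Q_{v,J}=\beta_{v,J}I-E_J\operatorname{adj}(RE_J)R
$$
(this is $I$ if $r=0$). By Cramer's rule, each entry of
$\operatorname{adj}(RE_J)R$ is zero or, up to sign, a component of $\beta_v$. So
the $Q_{v,J}$ have bounded degrees and coefficients. Moreover $RQ_{v,J}=0$, and
$Q_{v,J}(\partial)y=\beta_{v,J}(\partial)y$ whenever $M_v(\partial)y=0$. Given
$z\in\fB$, the family
$$
w_v=\sum_JQ_{v,J}(\partial)\big(\chi\cdot c_{v,J}(\partial)z_v\big)
$$
is thus moderate, solves $M_v(\partial)w_v=0$, and vanishes for $t<0$. For $t>T$
it equals $\sum_J\beta_{v,J}(\partial)c_{v,J}(\partial)z_v=z_v$.

\medskip
\noindent{\bf Necessity}: Suppose that $\fB$ is controllable in time $T$ and that
\eqref{corona} fails for every $N$. For fixed $v$, the function
$\max_J|\beta_{v,J}|$ has a positive lower bound on $\mC$. So there are distinct
$v_j\in\Lambda$, and $\lambda_j\in\mC$, with
$$
0<\delta_j:=\max_J|\beta_{v_j,J}(\lambda_j)|<\omega_j^{-j},
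\qquad\omega_j:=\omega(v_j,\lambda_j).
$$
Passing to a subsequence, we may assume that $\ell=n-r_{v_j}$ is constant. We
have $\ell\geq1$, since otherwise $\beta_{v_j}$ is a constant of modulus one.

Put $\epsilon_j=\delta_j^{1/(2\ell)}$. Let the columns of the $n\times\ell$
matrix $Z_j$ be an orthonormal basis of $\ker M_{v_j}(\lambda_j)$. The functions
$\epsilon_je^{\lambda_jt}$ are uniformly bounded on each compact interval, so the
columns of $\sum_je_{v_j}\otimes\epsilon_je^{\lambda_jt}Z_j$ belong to $\fB$.
Steering $0$ to each column gives a moderate family of $n\times\ell$ matrices
$W_j$, with $M_{v_j}(\partial)W_j=0$, such that $W_j=0$ for $t<0$ and
$W_j=\epsilon_je^{\lambda_jt}Z_j$ for $t>T$.

The distribution $(\partial-\lambda_j)W_j$ is supported in $[0,T]$. Its Laplace
transform $F_j(\tau)=\langle(\partial-\lambda_j)W_j,e^{-\tau t}\rangle$ is entire
and satisfies
$$
M_{v_j}F_j=0,\qquad F_j(\lambda_j)=\epsilon_jZ_j,\qquad
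|F_j(\tau)|\leq\omega_j^{N_1}\ \text{ for }|\tau-\lambda_j|\leq1,
$$
with $N_1$ independent of $j$. The second identity follows by integrating
$\partial(e^{-\lambda_jt}W_j)$, and the estimate holds because $(W_j)$ is
moderate.

Take $R$ and $V$ at $v=v_j$. Since $RF_j=0$, we have $F_j=SG_j$, where $S$
consists of the last $\ell$ columns of $V^{-1}$ and $G_j$ is an entire square
matrix. By Jacobi's formula for the minors of an inverse, the minor of $S$
obtained by deleting the rows in $J$ is $\pm\beta_{v_j,J}/\det V$. So the
maximal minors of $F_j$ are $\pm g_j\beta_{v_j,J}$, where $g_j=\det G_j/\det V$
is entire. Lemma~\ref{division} gives $|g_j(\lambda_j)|\leq\omega_j^{N_2}$, with
$N_2$ independent of $j$. By the Cauchy--Binet formula,
$$
\delta_j=\det\big(F_j(\lambda_j)^*F_j(\lambda_j)\big)
=\sum_J|g_j(\lambda_j)\beta_{v_j,J}(\lambda_j)|^2
\leq2^n\omega_j^{2N_2}\delta_j^2 .
$$
Thus $1\leq2^n\omega_j^{2N_2-j}$, which is false for large $j$.

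\medskip
The last assertion of the theorem now follows from Theorem~\ref{main}. If (3)
fails, then (1)--(4) all fail. If (3) holds, then they all hold exactly when (2)
does.
\end{proof}

\end{document}
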